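\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\def\bs{\boldsymbol}
\newcommand{\wm}{w_{\max}}

\title{\bf Pre-allocations in multi-stage General Lotto games:\\ two-sided play and unequal effectiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resources deployed before a conflict can be seen, and answered, by the opponent. Chandan, Paarporn, Alizadeh and Marden computed the equilibrium payoff of a General Lotto game in which only one player pre-allocates and resources are equally effective on all battlefields. We remove each of these two restrictions in turn. When both players pre-allocate, one after the other, we give an explicit payoff $\Pi$ for all budgets. It is the exact equilibrium payoff when the leader's real-time budget is below an explicit threshold. Above the threshold, the equilibrium payoff exceeds $\Pi$ by at most the largest battlefield value, and deciding whether the excess is zero is NP-complete. When both players pre-allocate simultaneously and the battlefields are sufficiently small, no equilibrium has deterministic pre-allocations. With randomization, the value tends to $\Pi$ as the battlefields shrink, provided the first player has a sufficient advantage in real-time resources. Finally, when one player pre-allocates and effectiveness varies arbitrarily across battlefields, we determine the exact payoff, all optimal pre-allocations, and an optimal investment under linear costs.
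\end{abstract}

\section{Introduction}

A planner who prepares for a conflict rarely prepares alone. While a defender hardens its servers, an attacker establishes footholds in some of them. While one campaign opens field offices, its rival opens others. Such early deployments are visible and hard to reverse, so they set the terms on which flexible resources are later spent. Their usefulness also varies by location, since terrain or technology may favor one side at one site and the other side elsewhere.

Chandan, Paarporn, Alizadeh and Marden \cite{CPAM} model early deployment by adding a stage to the General Lotto game. Player $A$ publicly places $P$ pre-allocated resources on the battlefields, after which players $A$ and $B$ compete with real-time budgets $R_A$ and $R_B$. Their main theorem gives the equilibrium payoff, which is attained by pre-allocating in proportion to the battlefield values. It assumes that $B$ cannot pre-allocate and that relative effectiveness is the same everywhere. They list the removal of both assumptions as future work.

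In this paper we extend their theorem in both directions. The main obstacle in the two-sided game is that the lead may belong to $A$ on some battlefields and to $B$ on others. One cannot simply subtract $B$'s pre-allocation budget $Q$ from $P$: in an example below, this predicts a payoff of about $0.086$ for $B$, whereas the true payoff is $1/4$.

\smallskip\noindent\textbf{Our Contributions:} Let the battlefield values sum to one, and let $\wm$ be the largest. Our main result treats uniform effectiveness, with $B$ pre-allocating after observing $A$ (Theorem~\ref{thm:seq}). We give an explicit $\Pi$, defined through at most one monotone scalar equation, such that $A$'s equilibrium payoff lies in $[\Pi,\Pi+\wm]$. The payoff equals $\Pi$ if $R_A$ is below a threshold, or if the values satisfy a divisibility condition. That condition always holds when $Q=0$, which recovers the theorem of \cite{CPAM}. In general, deciding equality is NP-complete (Corollary~\ref{cor:net}).

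We then consider simultaneous pre-allocation, again with uniform effectiveness (Theorem~\ref{thm:sim}). For any positive budgets, deterministic pre-allocations cannot form an equilibrium once $\wm$ is small. If $R_A-R_B$ exceeds an explicit bound, the value under randomized pre-allocations is within $4\sqrt{\wm}$ of $\Pi$.

Lastly, we solve the one-sided game exactly when the effectiveness of both resource types depends on the battlefield (Theorem~\ref{thm:het}). The proportional rule gives way to a threshold rule. The investment and factor-two results of \cite{CPAM} extend to this setting (Corollary~\ref{cor:inv}).

\smallskip\noindent\textbf{Related works:} The closest work is \cite{CPAM} and its extended version \cite{PCAM}. The latter also solves a Stackelberg game in which both players decide how much of each resource type to buy. Our question is where two given pre-allocation budgets should be placed. The recent survey \cite{PM} presents the formula of \cite{CPAM,PCAM} and notes that it relies on the favoritism being one-sided.

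Our final stage is the General Lotto game with favoritism of Vu and Loiseau \cite{VL}. They allow leads of both signs and unequal effectiveness, but take the leads as given. We use their equilibria of all-pay auctions with head starts, which extend those of Konrad \cite{Konrad}. The reduction to all-pay auctions through budget multipliers is standard \cite{Roberson,KR,VL}. We use it in saddle-point form, which lets us compare pre-allocations without solving for the multipliers.

Jiao, Niu and Hong \cite{JNH} use a tangent-line construction to show that a regulator who assigns favoritism may concentrate it. In their model there is a single pre-allocating party, and each battlefield has its own real-time budgets. A tangent line also drives our analysis of the follower. Our rounding of a single battlefield is in the spirit of classical bounds for separable nonconvex programs \cite{AE}.

\section{Problem formulation}

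There are $n$ battlefields $b\in\mathcal B$, with values $w_b>0$ common to both players and $\sum_b w_b=1$. We write $w(S)=\sum_{b\in S}w_b$, $x_+=\max\{x,0\}$, and $\Delta_n(P)=\{\bs p\in\mathbb R^n_+:\sum_b p_b=P\}$. The pre-allocation budgets of $A$ and $B$ are $P>0$ and $Q\ge0$. Their real-time budgets are $R_A,R_B>0$.

\smallskip\noindent-- \emph{Stage 1:} Player $A$ publicly chooses $\bs p\in\Delta_n(P)$.

\smallskip\noindent-- \emph{Stage 2:} Player $B$ publicly chooses $\bs r\in\Delta_n(Q)$.

\smallskip\noindent-- \emph{Stage 3:} The players simultaneously choose the distributions of independent random vectors $\bs x,\bs y\in\mathbb R^n_+$, subject to $\mathbb E\sum_b x_b\le R_A$ and $\mathbb E\sum_b y_b\le R_B$. Player $A$ wins battlefield $b$ if
\[
x_b+e_bp_b>q_b(y_b+r_b),
\]
and $B$ wins it under the reverse inequality. Ties are broken with any fixed probability. Each player's payoff is the expected value won.

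\smallskip The parameters $e_b,q_b>0$ measure the effectiveness of $A$'s pre-allocated resources and of $B$'s resources. Effectiveness is \emph{uniform} if $e_b=q_b=1$ for all $b$. A common value $q_b=q$ reduces to this case on replacing $(Q,R_B)$ by $(qQ,qR_B)$. Thus the model of \cite{CPAM} is the uniform case with $Q=0$.

Stage 3 depends on the earlier stages only through the \emph{leads}
\[
z_b=(e_bp_b-q_br_b)/w_b .
\]
It has an equilibrium, and $A$'s equilibrium payoff $V(\bs z)$ is unique and continuous in $\bs z$ (Lemma~\ref{lem:saddle}). As in \cite{PCAM}, we study subgame-perfect equilibria, in which $A$ receives
\[
\pi_A^*=\max_{\bs p\in\Delta_n(P)}\ \min_{\bs r\in\Delta_n(Q)}V(\bs z)
\]
and $B$ receives $1-\pi_A^*$. In the \emph{simultaneous} variant, $\bs p$ and $\bs r$ are chosen at the same time, possibly at random, and their realizations are revealed before Stage 3. This is a constant-sum game with a continuous payoff on compact metric strategy spaces, so it has a mixed equilibrium \cite{Glicksberg}. We denote its value by $\pi_A^{\rm sim}$.

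\section{Main results}

We begin with uniform effectiveness. The solution is described by a number $s$, the amount per unit of value that $B$ pre-allocates on the battlefields it selects. For $s>s_0:=\max\{P,Q\}$, put
\[
\theta=Q/s,\qquad t=s-P,\qquad d=\sqrt{s^2-P^2}.
\]
Let $\alpha_s$ be the unique root $\alpha>t$ of the piecewise quadratic equation
\begin{equation}\label{eq:alpha}
2\alpha R_B=\theta(\alpha-t)^2+(1-\theta)(\alpha-d)_+(\alpha-d+2P),
\end{equation}
and define
\begin{equation}\label{eq:beta}
\beta_s=\begin{cases}P+\alpha_s-d,&\alpha_s\ge d,\\[2pt] P+\dfrac{\alpha_s^2-d^2}{2\alpha_s},&\alpha_s<d,\end{cases}
\end{equation}
\begin{equation}\label{eq:xif}
\xi(s)=\frac{\theta(\alpha_s^2-t^2)+(1-\theta)(\alpha_s-d)_+^2}{2\beta_s},\qquad
f(s)=\frac{R_A+(1-\theta)\min\{\alpha_s,d\}}{\alpha_s}.
\end{equation}
We will show that $\alpha_s$ and $\xi(s)$ increase strictly and continuously to infinity. Their limits as $s\downarrow s_0$ are
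\begin{equation}\label{eq:limits}
\begin{aligned}
\alpha_0&=2(R_B+Q-P)_+, &\xi_0&=\frac{\alpha_0^2}{2(\alpha_0+P)},&&\text{if }Q\le P,\\
\alpha_0&=Q-P+R_B+\sqrt{R_B(R_B+2Q-2P)},\quad &\xi_0&=\xi(Q),&&\text{if }Q>P,
\end{aligned}
\end{equation}
where $\xi(Q)$ is obtained by setting $s=Q$ in \eqref{eq:alpha}--\eqref{eq:xif}.

\begin{theorem}\label{thm:seq}
Suppose effectiveness is uniform, $P,R_A,R_B>0$ and $Q\ge0$.
\begin{enumerate}
\item If $R_A\le\xi_0$, then for every $\bs w$,
\[
\pi_A^*=\Pi:=R_A/\alpha_0 .
\]
\item If $R_A>\xi_0$, let $s^*$ be the unique solution of $\xi(s)=R_A$, and put $\theta^*=Q/s^*$ and $\Pi:=f(s^*)$. Then
\[
\Pi\le\pi_A^*\le\Pi+\wm .
\]
We have $\pi_A^*=\Pi$ if $\mathcal B$ can be partitioned into $N$ sets of equal value with $N\theta^*$ an integer, and only if some set has value $\theta^*$. When $\pi_A^*=\Pi$, the best responses to $\bs p=P\bs w$ are exactly those with $r_b=s^*w_b$ on a set of value $\theta^*$ and $r_b=0$ elsewhere.
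\end{enumerate}
In both cases, $\bs p=P\bs w$ guarantees $A$ at least $\Pi$. It is optimal whenever $\pi_A^*=\Pi$, and also whenever all battlefields have the same value.
\end{theorem}

The proof is in Appendix~\ref{app:seq}. If $Q=0$, the partition condition holds with $N=1$, so the theorem is exact for every $\bs w$. Case 1 then gives $R_A/(2(R_B-P))$. Case 2 gives $\beta_{s^*}=P+R_A+\sqrt{R_A(R_A+2P)}$ and
\[
\Pi=1-\frac{R_B}{\beta_{s^*}}=1-\frac{R_B}{2R_A}\Big(\frac{\beta_{s^*}-P}{\beta_{s^*}}\Big)^2 .
\]
These are the two formulas of \cite[Theorem III.1]{CPAM}.

Let $\pi^{\rm net}=V(P-Q,\dots,P-Q)$ be the payoff obtained by cancelling the two pre-allocation budgets and applying the one-sided formula. The next result says when this shortcut agrees with $\Pi$. It also shows that, unless $\mathrm{P}=\mathrm{NP}$, Case 2 has no exact formula for general $\bs w$ that can be compared with a rational number in polynomial time.

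\begin{corollary}\label{cor:net}
Suppose effectiveness is uniform and $Q>0$. Then $\Pi=\pi^{\rm net}$ in Case 1 and $\Pi<\pi^{\rm net}$ in Case 2. For $(P,Q,R_A,R_B)=(12,10,4,1)$ we have $\Pi=3/4$ and $\pi^{\rm net}=1-1/(6+4\sqrt2)\approx0.914$. For these budgets it is NP-complete to decide, given rational $\bs w$, whether $\pi_A^*=\Pi$.
\end{corollary}

We next turn to simultaneous pre-allocation. Write $\Pi=\Pi(P,Q,R_A,R_B)$, and let $\overline\Pi=1-\Pi(Q,P,R_B,R_A)$ be the corresponding payoff to $A$ when $B$ leads.

\begin{theorem}\label{thm:sim}
Suppose effectiveness is uniform and $P,Q,R_A,R_B>0$.
\begin{enumerate}
\item We have $\Pi<\overline\Pi$ and $\Pi\le\pi_A^{\rm sim}\le\overline\Pi$. If $2\wm<\overline\Pi-\Pi$, the simultaneous game has no subgame-perfect equilibrium in which both pre-allocations are deterministic.
\item If
\begin{equation}\label{eq:strong}
R_A-R_B\ge\max\Big\{2(P+Q),\ \frac{P^2}{2R_B}\Big\},
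\end{equation}
then $R_A>\xi_0$ and $\Pi\le\pi_A^{\rm sim}\le\Pi+4\sqrt{\wm}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sim}. Under \eqref{eq:strong}, $A$ secures the lower bound with $\bs p=P\bs w$, and $B$ secures the upper bound by concentrating on a random set of value about $\theta^*$. In this regime, observing $\bs p$ is worth almost nothing to $B$ when battlefields are small.

Our last theorem concerns one-sided pre-allocation with arbitrary effectiveness. For $\gamma>0$, which will be the shadow price of pre-allocated resources, define
\begin{equation}\label{eq:F}
\rho_b=\frac{R_A+\gamma P}{q_bR_B},\qquad m_b=\min\Big\{1,\frac{\gamma}{e_b},\rho_b\Big\},\qquad
F(\gamma)=\sum_b w_b\Big(1-\frac{m_b(2-m_b)}{2\rho_b}\Big),
\end{equation}
\begin{equation}\label{eq:pbar}
\tau=\frac{R_A+\gamma P}{\gamma R_B},\qquad
\bar p_b=\frac{2R_A}{\sum_j w_jq_jm_j^2}\cdot\frac{w_bq_b}{e_b}\Big(1-\frac{\gamma}{e_b}\Big)_+ .
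\end{equation}

\begin{theorem}\label{thm:het}
Let $Q=0$ and $P,R_A,R_B>0$, with arbitrary $\bs w$ and $\bs e,\bs q\in\mathbb R^n_{++}$. Then $F$ has a unique minimizer $\gamma^*>0$, and $\pi_A^*=F(\gamma^*)$. A profile $\bs p\in\Delta_n(P)$ is optimal if and only if, at $\gamma=\gamma^*$,
\begin{equation}\label{eq:threshold}
p_b=\bar p_b\ \text{ if }\frac{q_b}{e_b}<\tau,\qquad
p_b\le\bar p_b\ \text{ if }\frac{q_b}{e_b}=\tau,\qquad
p_b=0\ \text{ if }\frac{q_b}{e_b}>\tau .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:het}. The minimization is elementary. The function $F$ has at most $3n$ breakpoints, and between them it has the form $c_0+c_1y+c_2/y$ with $y=R_A+\gamma P$. Its minimum is therefore at a breakpoint or at $y=\sqrt{c_2/c_1}$ on one of the pieces.

For example, take $\bs w=(\frac12,\frac12)$, $\bs e=(1,1)$, $\bs q=(1,4)$ and $(P,R_A,R_B)=(2,1,2)$. Then $\gamma^*=\frac12$ and $\pi_A^*=\frac38$. The only optimal pre-allocation is $(2,0)$, although the two battlefields are equally valuable.

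\section{Optimal investment decisions}

We keep $Q=0$ and arbitrary effectiveness. Suppose $A$ has a monetary budget $X_A>0$ and may buy any $P\ge0$ and $R_A>0$ with $R_A+cP\le X_A$, where $c>0$. The following extends the two corollaries of \cite{CPAM}.

\begin{corollary}\label{cor:inv}
Let $Q=0$, $\hat\rho_b=X_A/(q_bR_B)$ and $\hat m_b=\min\{1,c/e_b,\hat\rho_b\}$.
\begin{enumerate}
\item The best payoff that $A$ can buy is $\sum_b w_b\big(1-\hat m_b(2-\hat m_b)/(2\hat\rho_b)\big)$. It is attained at
\[
R_A^*=\frac k2\sum_b w_bq_b\hat m_b^2,\qquad
P^*=k\sum_{b:\,c/e_b<\hat\rho_b}\frac{w_bq_b}{e_b}\Big(1-\frac c{e_b}\Big)_+,
\]
where $k>0$ is chosen so that $R_A^*+cP^*=X_A$.
\item For fixed $P>0$, we have $\pi_A^*\to\sum_b w_b\big(1-q_bR_B/(e_bP)\big)_+$ as $R_A\downarrow0$. If all $e_b\le1$, this limit is at most the payoff from $P/2$ real-time resources alone.
\end{enumerate}
\end{corollary}

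The proof is in Appendix~\ref{app:het}. By the second statement, when all $e_b\le1$, real-time resources remain at least twice as effective as pre-allocated ones, however unequal the $q_b$ are.

\section{Conclusion}

We extended the equilibrium characterization of \cite{CPAM} to two-sided pre-allocation and, separately, to battlefield-dependent effectiveness. In the sequential two-sided game the proportional rule is optimal for the leader up to $\wm$, while the follower may gain by concentrating. Under unequal effectiveness, a single pre-allocating player follows a threshold rule. We have not determined the limiting value of the simultaneous game when neither \eqref{eq:strong} nor its mirror image holds. We also leave open the combination of two-sided pre-allocation with unequal effectiveness, and the case of players who value the battlefields differently.

\section*{Appendix}
\setcounter{subsection}{0}
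\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Equilibria of the final-stage subgame}

Let $U,U'$ be independent and uniform on $[0,1]$. For $z\in\mathbb R$ and $\alpha,\beta>0$, let $h$ be the length of $I=[z,z+\alpha]\cap[0,\beta]$, and define
\[
G(z;\alpha,\beta)=\Pr[z+\alpha U>\beta U'],\qquad
X=\frac{h(h+2(-z)_+)}{2\beta},\qquad Y=\frac{h(h+2z_+)}{2\alpha}.
\]
Integration gives $2\alpha\beta G=(z+\alpha)_+^2-z_+^2-(z+\alpha-\beta)_+^2+(z-\beta)_+^2$, so $G$ is continuously differentiable. For $z\ge0$,
\begin{equation}\label{eq:Gpos}
h=\min\{\alpha,(\beta-z)_+\},\qquad G=1-h/\alpha+Y/\beta .
\end{equation}
The substitution $(z,\alpha,\beta)\mapsto(-z,\beta,\alpha)$ preserves $h$, exchanges $X$ and $Y$, and replaces $G$ by $1-G$. Differentiating in each of the cases $h=\alpha$, $h=\beta-z$ and $h=0$ of \eqref{eq:Gpos}, and using this symmetry, we obtain
\begin{equation}\label{eq:partials}
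\partial_zG=\frac h{\alpha\beta},\qquad\partial_\alpha G=\frac X{\alpha^2},\qquad\partial_\beta G=-\frac Y{\beta^2}.
\end{equation}
In particular, \emph{$G$ is nondecreasing in $z$, convex for $z\le0$, and concave for $z\ge0$}. Note also that $X\le\alpha$ and $Y\le\beta$.

\begin{lemma}[{Adapted from \cite[Theorem 3.1 and Section 3.2]{VL}}]\label{lem:auction}
Consider the auction with bids $x,y\ge0$ in which $A$ wins if $x+z>y$ and $B$ wins if $x+z<y$. The winner receives $1$, and the players pay $x/\alpha$ and $y/\beta$ regardless of the outcome. The following is an equilibrium. With probability $h/\beta$, player $A$ makes $x+z$ uniform on $I$. With probability $h/\alpha$, player $B$ makes $y$ uniform on $I$. Otherwise each bids zero.
\end{lemma}

The mean bids in this equilibrium are $X$ and $Y$. For $z\ge0$, $A$'s net payoff is $1-h/\alpha$, so by \eqref{eq:Gpos} $A$ wins with probability $G+X/\alpha-Y/\beta$. By symmetry this last formula holds for all $z$.

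For a vector of leads $\bs z$, define
\[
L(\bs z;\alpha,\beta)=\frac{R_A}\alpha-\frac{R_B}\beta+\sum_b w_bG(z_b;\alpha,q_b\beta),
\]
\[
E_A=\sum_b w_bX(z_b;\alpha,q_b\beta),\qquad E_B=\sum_b\frac{w_b}{q_b}Y(z_b;\alpha,q_b\beta).
\]

\begin{lemma}\label{lem:saddle}
The function $L$ is convex in $1/\alpha$ and concave in $1/\beta$. For every $\bs z\in\mathbb R^n$, the equations $E_A=R_A$, $E_B=R_B$ have a positive solution $(\hat\alpha,\hat\beta)$, and Stage 3 has an equilibrium. Every such solution satisfies
\begin{equation}\label{eq:saddle}
L(\bs z;\hat\alpha,\beta)\le V(\bs z)=L(\bs z;\hat\alpha,\hat\beta)\le L(\bs z;\alpha,\hat\beta)\qquad\text{for all }\alpha,\beta>0 .
\end{equation}
Moreover, $V$ is continuous.
\end{lemma}

Existence is shown in \cite{VL} under nondegeneracy assumptions. We include a proof that covers every $\bs z$.

\begin{proof}
By \eqref{eq:partials}, $\partial L/\partial(1/\alpha)=R_A-E_A$ and $\partial L/\partial(1/\beta)=E_B-R_B$. Since $h$ is nondecreasing in $\alpha$ and $\beta$, $E_A$ is nondecreasing in $\alpha$ and $E_B$ in $\beta$. This proves convexity and concavity.

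Hence $L$ has a saddle point $(\alpha,\beta)$ on the box $[R_A/2,K]\times[R_B/2,K]$, for any large $K$. As $E_A\le\alpha$ and $E_B\le\beta$, neither coordinate is at its lower bound. Thus $E_A\le R_A$, with equality unless $\alpha=K$, and $E_B\le R_B$, with equality unless $\beta=K$.

Suppose $\alpha=K$. On battlefield $1$ we then have $h\ge\min\{1,q_1\}\beta-|z_1|$ and $w_1h^2/(2q_1\beta)\le R_A$. This bounds $\beta$ independently of $K$. For large $K$ it follows that $R_B=E_B=O(1/K)$, a contradiction. The case $\beta=K$ is symmetric, so a solution exists.

Given any solution, let $x_b/w_b$ and $q_by_b/w_b$ follow Lemma~\ref{lem:auction} with parameters $(z_b,\hat\alpha,q_b\hat\beta)$. Each player spends its budget exactly and maximizes its payoff minus a positive multiple of its expenditure. These strategies therefore form an equilibrium of the constant-sum Stage 3 game. Player $A$ receives $\sum_b w_bG+E_A/\hat\alpha-E_B/\hat\beta=L(\bs z;\hat\alpha,\hat\beta)$. The inequalities in \eqref{eq:saddle} hold because a stationary point of a convex-concave function is a saddle point.

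Finally, take $\hat\alpha$ from $\bs z$ and $\hat\beta'$ from $\bs z'$. Then \eqref{eq:saddle} gives
\begin{equation}\label{eq:compare}
V(\bs z')-V(\bs z)\le\sum_b w_b\big[G(z'_b;\hat\alpha,q_b\hat\beta')-G(z_b;\hat\alpha,q_b\hat\beta')\big].
\end{equation}
Since $0\le\partial_zG\le1/\hat\alpha\le1/R_A$, the function $V$ is Lipschitz.
\end{proof}

\subsection{Proof of Theorem \ref{thm:seq} and Corollary \ref{cor:net}}\label{app:seq}

Part 1 studies the curve $(\alpha_s,\beta_s)$. Parts 2 and 3 prove the lower and upper bounds, and Part 4 treats equal values.

\smallskip\noindent-- \textbf{Part 1:} For $s>s_0$ we have $0\le\theta<1$ and $0<t<d<s$. The right side of \eqref{eq:alpha}, divided by $\alpha$, is zero at $\alpha=t$, nondecreasing and unbounded on $[t,\infty)$, and strictly increasing where positive. So $\alpha_s$ is well defined and continuous in $s$. In this part we write $\alpha=\alpha_s$, $\beta=\beta_s$ and
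\[
\sigma=1-\theta,\qquad u=\alpha-t,\qquad v=(\alpha-d)_+ .
\]
If $\alpha\ge d$, then $\beta=P+v=u+s-d$. If $\alpha<d$, then $\beta<P$ and $\beta=u(\alpha+t+2P)/(2\alpha)$, where $\alpha<s<t+2P$. In both cases
\begin{equation}\label{eq:uv}
0<u<\beta,\qquad v=(\beta-P)_+<\alpha,\qquad u(u+2s)=\alpha^2+2\alpha P-d^2=2\alpha\beta-v^2 .
\end{equation}
The quantities of Appendix A therefore take the following values:
\[
\begin{array}{c|cccc}
&h&X&Y&G\\\hline
z=-t&u&(\alpha^2-t^2)/(2\beta)&u^2/(2\alpha)&u^2/(2\alpha\beta)\\
z=P&v&v^2/(2\beta)&v(v+2P)/(2\alpha)&1-v^2/(2\alpha\beta)
\end{array}
\]
Consider the profile with lead $-t$ on a share $\theta$ of the total value and lead $P$ on the rest. Its mean lead is $P-Q$, and its function $L$ is
\[
\Lambda(s,\alpha',\beta')=\frac{R_A}{\alpha'}-\frac{R_B}{\beta'}+\theta G(-t;\alpha',\beta')+\sigma G(P;\alpha',\beta').
\]
At $(\alpha,\beta)$, the table shows that $E_A=\xi(s)$, and \eqref{eq:alpha} says that $E_B=R_B$. Also, $G-Y/\beta$ equals $0$ at $z=-t$ and $1-v/\alpha=\min\{\alpha,d\}/\alpha$ at $z=P$. By concavity in $1/\beta'$,
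\begin{equation}\label{eq:fmax}
f(s)=\Lambda(s,\alpha_s,\beta_s)=\max_{\beta'>0}\Lambda(s,\alpha_s,\beta').
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $\ell$ be the tangent line to $G(\cdot\,;\alpha_s,\beta_s)$ at $-t$. Then $G\ge\ell$ on $(-\infty,P]$, with equality exactly at $-t$ and $P$.
\end{lemma}
\begin{proof}
By \eqref{eq:uv}, $\ell(P)=u(u+2s)/(2\alpha\beta)=G(P)$. The function $G$ is convex on $(-\infty,0]$. It is strictly convex near $-t$, because $0<u<\beta$ gives $h=\alpha+z$ there. So $G>\ell$ on $(-\infty,0]\setminus\{-t\}$. On $[0,P]$, the function $G-\ell$ is concave, positive at $0$, and zero at $P$.
\end{proof}

\begin{lemma}\label{lem:mono}
The functions $\alpha_s$ and $\xi(s)$ increase strictly and continuously from the limits \eqref{eq:limits} to infinity. The function $f$ decreases strictly where $\xi<R_A$ and increases strictly where $\xi>R_A$. If $\alpha_0>0$, then $f(s)\to R_A/\alpha_0$ as $s\downarrow s_0$.
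\end{lemma}
\begin{proof}
All three functions are continuous. The equality $\alpha_s=d$ means $2sdR_B=Q(d-t)^2$. This equation is analytic in $s$ and fails for large $s$, so its solutions are isolated in $(s_0,\infty)$. It suffices to prove monotonicity away from them. Dots denote derivatives in $s$. Thus $\dot\theta=-\theta/s$, $\dot t=1$ and $\dot d=s/d$.

\smallskip\noindent\underline{\textbf{Case (a) ($\alpha<d$):}} Here $Q>0$. With $T=\theta t=Q(1-P/s)$, equation \eqref{eq:alpha} gives
\[
\theta\alpha=T+R_B+\sqrt{R_B(R_B+2T)},\qquad \xi=\theta\alpha\cdot\frac{\alpha+t}{\alpha+t+2P}.
\]
Since $\dot T>0>\dot\theta$, both $\dot\alpha$ and $\dot\xi$ are positive.

\smallskip\noindent\underline{\textbf{Case (b) ($\alpha>d$):}} Differentiate $2\alpha R_B=\theta u^2+\sigma(\beta^2-P^2)$. By \eqref{eq:uv} and $P=\beta-v$, we have $u^2+2us-\beta^2+P^2=2\beta d$, and so
\[
(\theta u+\sigma\beta-R_B)\,\dot\alpha=\beta\kappa,\qquad\kappa:=\theta\frac ds+\sigma\frac sd>0 .
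\]
Now $0<R_B=\theta u\frac u{2\alpha}+\sigma\frac v\alpha\frac{\beta+P}2<\theta u+\sigma\beta\le\beta$. Hence $\dot\alpha>\kappa$.

Next differentiate $2\beta\xi=\theta(\alpha^2-t^2)+\sigma v^2$, using $\alpha^2-t^2-v^2+2ts=2\alpha d$. With $H=\theta\alpha+\sigma v-\xi$, this gives
\[
\beta\dot\xi=\theta\alpha\Big(\dot\alpha-\frac ds\Big)+(\sigma v-\xi)\Big(\dot\alpha-\frac sd\Big)
=H(\dot\alpha-\kappa)+\theta(\alpha-H)\Big(\frac sd-\frac ds\Big).
\]
We have $0<\xi=\theta\frac u\beta\frac{\alpha+t}2+\sigma v\frac v{2\beta}<\theta\alpha+\sigma v\le\alpha$. Thus $0<H<\alpha$ and $\dot\xi>0$.

\smallskip\noindent\underline{\textbf{Monotonicity of $f$:}} At $(s,\alpha_s,\beta_s)$, the partial derivative of $\Lambda$ in $s$ is $\frac\theta s[G(P)-\ell(P)]=0$. The one in $\beta'$ vanishes by \eqref{eq:fmax}. Therefore $\dot f=(\xi-R_A)\dot\alpha/\alpha^2$.

\smallskip\noindent\underline{\textbf{Limits:}} As $s\to\infty$, we have $\alpha>t\to\infty$. Since $2\alpha R_B\le(u+P)^2$ and $v\ge u-P$, also $v\to\infty$. Hence $\xi\ge\sigma v^2/(2(v+P))\to\infty$.

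Now let $s\downarrow s_0$. If $Q>P$, then \eqref{eq:limits} follows by continuity at $s=Q$. If $Q\le P$, then $t,d\to0$ and $\sigma P\to P-Q$. Dividing \eqref{eq:alpha} by $\alpha$ shows that $2R_B\le\lim\alpha_s+2(P-Q)$, with equality if the limit is positive. This gives $\alpha_0$. The formula for $\xi_0$ follows from \eqref{eq:xif} if $\alpha_0>0$, and from $\xi\le\alpha$ if $\alpha_0=0$. In all cases $\sigma d\to0$, which gives the limit of $f$.
\end{proof}

By Lemma~\ref{lem:mono}, $\Pi=\inf_{s>s_0}f(s)$ in both cases of the theorem. In Case 2, $s^*$ is the only minimizer, and $R_A/\alpha_0>\Pi$ if $\alpha_0>0$.

\smallskip\noindent-- \textbf{Part 2:} Let $\bs p=P\bs w$. Any response gives leads $z_b\le P$ with $\sum_b w_bz_b=P-Q$. Take $(\hat\alpha,\hat\beta)$ from Lemma~\ref{lem:saddle}.

If $\hat\alpha\le\alpha_0$, letting $\beta\to\infty$ in \eqref{eq:saddle} gives $V(\bs z)\ge R_A/\hat\alpha\ge R_A/\alpha_0\ge\Pi$. Otherwise $\hat\alpha=\alpha_s$ for some $s>s_0$, and Lemma~\ref{lem:tangent} gives
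\[
V(\bs z)\ge L(\bs z;\alpha_s,\beta_s)\ge\frac{R_A}{\alpha_s}-\frac{R_B}{\beta_s}+\ell(P-Q)=f(s)\ge\Pi .
\]
So $P\bs w$ guarantees $\Pi$.

In Case 2, $V(\bs z)=\Pi$ forces $s=s^*$ and $z_b\in\{-t,P\}$ for all $b$. That is, $r_b=s^*w_b$ on a set of value $\theta^*$ and $r_b=0$ elsewhere. Conversely, for such a response $(\alpha_{s^*},\beta_{s^*})$ solves both budget equations, so $V(\bs z)=\Pi$. This proves the necessary condition for equality and the description of the best responses.

\smallskip\noindent-- \textbf{Part 3:} Fix any $\bs p\in\Delta_n(P)$. We construct a response for $B$.

\smallskip\noindent\underline{\textbf{Case 1 ($R_A\le\xi_0$):}} Here $\alpha_0>0$. If $Q\le P$, take $\bs r=(Q/P)\bs p$, so that the leads are nonnegative with mean $P-Q$. If $Q>P$, take $\bs r=\bs p+(Q-P)\bs w$, so that all leads equal $P-Q$. The sum $\sum_b w_b\mathbb E(z_b+\alpha_0U)_+$ is then $P-Q+\alpha_0/2$ or $(\alpha_0+P-Q)^2/(2\alpha_0)$, respectively. Either way it equals $R_B$, by \eqref{eq:limits}. Since $G(z;\alpha,\beta)\le\mathbb E(z+\alpha U)_+/\beta$, we get
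\[
V(\bs z)\le L(\bs z;\alpha_0,\hat\beta)\le R_A/\alpha_0=\Pi .
\]

\noindent\underline{\textbf{Case 2 ($R_A>\xi_0$):}} Put $s=s^*$. Suppose first that some set $S$ satisfies
\begin{equation}\label{eq:S}
w(S)=\theta,\qquad\textstyle\sum_{b\in S}p_b\le\theta P .
\end{equation}
Let $k=\sigma P/\sum_{b\notin S}p_b\le1$. Take $r_b=p_b+tw_b$ on $S$ and $r_b=(1-k)p_b$ elsewhere. The total is $P+\theta t-\sigma P=Q$. The leads equal $-t$ on $S$, and off $S$ they are nonnegative with weighted average $P$. Jensen's inequality and \eqref{eq:fmax} give
\begin{equation}\label{eq:upper}
L(\bs z;\alpha_s,\beta')\le\Lambda(s,\alpha_s,\beta')\le\Pi\qquad\text{for all }\beta'>0 .
\end{equation}
Hence $V(\bs z)\le\Pi$ by \eqref{eq:saddle}. Under the partition condition, the union of the $N\theta$ sets with the least pre-allocation satisfies \eqref{eq:S}. So $\pi_A^*=\Pi$ under that condition.

In general, order the battlefields by increasing $p_b/w_b$. Split at most one battlefield $j$ in two, dividing $w_j$ and $p_j$ in the same ratio, so that an initial segment $S$ has value $\theta$. Then \eqref{eq:S} and \eqref{eq:upper} hold in the split instance. Now merge the two pieces and add up $B$'s pre-allocations to them. Since $0\le G\le1$, this changes $L$ by at most $w_j$, for every $\beta'$. Hence $V(\bs z)\le\Pi+\wm$.

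\smallskip\noindent-- \textbf{Part 4:} Let $w_b=1/n$, and let $\bs z$ arise from a best response to $P\bs w$. Suppose $\bs z$ has $k$ nonnegative entries, with sum $Z\le kP$. For any other $\bs p$, order the numbers $a_b=np_b$ decreasingly, so that $a_1+\dots+a_j\ge jP$ for all $j$. Define $\bs z'$ by
\[
z'_1+\dots+z'_j=\min\{Z,\ a_1+\dots+a_j\},\qquad j\le k,
\]
and let its other entries be the negative entries of $\bs z$. Then $z'_b\le a_b$ and $\sum_b z'_b=\sum_b z_b$, so $B$ can produce $\bs z'$ against $\bs p$.

Any $j$ nonnegative entries of $\bs z$ sum to at most $\min\{Z,jP\}$. Hence $(z'_1,\dots,z'_k)$ majorizes the nonnegative entries of $\bs z$. As $G$ is concave on $[0,\infty)$, Karamata's inequality gives $\sum_bG(z'_b)\le\sum_bG(z_b)$ for all $\alpha,\beta$. By \eqref{eq:compare}, $V(\bs z')\le V(\bs z)$. So $P\bs w$ is optimal, and the theorem is proved.\qed

\begin{proof}[Proof of Corollary \ref{cor:net}]
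The constant lead $P-Q$ arises from $\bs p=P\bs w$ and $\bs r=Q\bs w$. In Case 1 this is the response used in Part 3, so $\pi^{\rm net}=\Pi$. In Case 2 we have $0<Q<s^*$, so the equality condition of Part 2 fails and $\pi^{\rm net}>\Pi$.

For the stated budgets, $s=20$ gives $\theta=\frac12$, $t=8$, $d=\alpha_s=16$, $\beta_s=12$, $\xi=4=R_A$ and $f=\frac34$. The value of $\pi^{\rm net}$ is the one-sided formula with pre-allocation budget $2$. Since $\theta^*=\frac12$, the necessary and the sufficient conditions of Theorem~\ref{thm:seq} coincide: $\pi_A^*=\frac34$ if and only if $\mathcal B$ splits into two sets of equal value. This is the NP-complete problem \textsc{Partition} \cite{Karp}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sim}}\label{app:sim}

Part 1 proves the first statement. Parts 2--4 prove the second.

\smallskip\noindent-- \textbf{Part 1:} By Theorem~\ref{thm:seq} and its mirror image, $P\bs w$ guarantees $V\ge\Pi$ and $Q\bs w$ guarantees $V\le\overline\Pi$. Hence both $\pi_A^{\rm sim}$ and $\pi^{\rm net}$ lie in $[\Pi,\overline\Pi]$.

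Suppose $\Pi=\overline\Pi$. By Corollary~\ref{cor:net}, both orders of play fall in Case 1. By symmetry assume $D=P-Q\ge0$, and put $g=R_A+\sqrt{R_A(R_A+2D)}$. Then $R_A=g^2/(2(g+D))$. By \eqref{eq:limits}, $R_B=D+\alpha_0/2$ and $\overline\Pi=1-R_B/(g+D)$. Therefore
\[
0=\Pi-\overline\Pi=\frac{R_A}{\alpha_0}+\frac{R_B}{g+D}-1=\frac{(g-\alpha_0)^2}{2\alpha_0(g+D)} .
\]
So $R_A=\alpha_0^2/(2(\alpha_0+D))$. This exceeds $\xi_0$ because $D<P$, contradicting Case 1. Thus $\Pi<\overline\Pi$.

If $2\wm<\overline\Pi-\Pi$, then
\[
\max_{\bs p}\min_{\bs r}V\le\Pi+\wm<\overline\Pi-\wm\le\min_{\bs r}\max_{\bs p}V,
\]
so no deterministic pair $(\bs p,\bs r)$ is an equilibrium.

\smallskip\noindent-- \textbf{Part 2:} Assume \eqref{eq:strong}. By the table in Appendix~\ref{app:seq} and \eqref{eq:uv}, at $z=-t$ we have
\[
X-Y\le\frac{\alpha+t}2-\Big(\frac\alpha2-t\Big)\le\frac{3s}2,
\]
and at $z=P$ we have $X-Y\le v(\alpha-v)/(2\alpha)\le s/2$. Averaging gives $\xi(s)\le R_B+Q+s/2$ for all $s>s_0$. Hence $\xi_0<R_A$, and
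\[
s^*\ge2(R_A-R_B-Q)\ge\max\{4P+2Q,\ R_A-R_B\}.
\]
From now on let $s=s^*$. Since $s-d=P^2/(s+d)\le P/4$, the right side of \eqref{eq:alpha} at $\alpha=s$ is at most $P^2\le2sR_B$. Writing $\alpha=\alpha_s$, we conclude that
\begin{equation}\label{eq:regime}
\theta\le\tfrac12,\qquad4P\le s\le\alpha,\qquad\Pi=(R_A+\sigma d)/\alpha .
\end{equation}

\noindent-- \textbf{Part 3:} For $\beta'>0$, let $K(a)=\sigma G(a;\alpha,\beta')+\theta G(a-s;\alpha,\beta')$. We claim that for every $\beta'>0$ and $\bs p\in\Delta_n(P)$,
\begin{equation}\label{eq:K}
\frac{R_A}\alpha-\frac{R_B}{\beta'}+\sum_b w_bK(p_b/w_b)\le\Pi .
\end{equation}

\noindent\underline{\textbf{Case (a) ($\beta'\le\alpha$):}} The function $h$ has slope $1$ on $(-\alpha,\beta'-\alpha)$, slope $-1$ on $(0,\beta')$, and slope $0$ elsewhere. If $a>0$ and $h$ has slope $1$ at $a-s$, then $a<s+\beta'-\alpha\le\beta'$, so $h$ has slope $-1$ at $a$. Since $\theta\le\sigma$, the function $K$ is concave on $[0,\infty)$. By Jensen's inequality and \eqref{eq:fmax}, the left side of \eqref{eq:K} is at most $\Lambda(s,\alpha,\beta')\le\Pi$.

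\smallskip\noindent\underline{\textbf{Case (b) ($\beta'>\alpha$):}} The slope of $K$ is at most $1/\beta'$, and $K(0)=[\sigma\alpha^2+\theta(\alpha-s)^2]/(2\alpha\beta')$. So the left side of \eqref{eq:K} is at most $R_A/\alpha+C/\beta'$, where, by \eqref{eq:alpha},
\[
C:=P+\frac{\sigma\alpha^2+\theta(\alpha-s)^2}{2\alpha}-R_B
=\sigma d+\frac{\theta(2sP-P^2)-\sigma(d^2-2Pd)}{2\alpha}.
\]
Since $s\ge4P$, we have $d^2-2Pd\ge s^2-P^2-2sP\ge2sP-P^2>0$. Hence $C\le\sigma d$ and $C/\beta'\le\sigma d/\alpha$. With \eqref{eq:regime}, this proves \eqref{eq:K}.

\smallskip\noindent-- \textbf{Part 4:} Player $B$ forms a set $S$ by including each battlefield independently with probability $\theta$. It then removes battlefields one at a time, if necessary, until the remaining value is at most $\theta$. It places $sw_b$ on each remaining battlefield, and places any unspent budget arbitrarily. This rule does not depend on $\bs p$.

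Fix $\bs p$, and order the battlefields by decreasing $a_b=p_b/w_b$. Put
\[
\eta_b=w_b(\mathbf 1_{b\in S}-\theta),\qquad M=\max_k|\eta_1+\dots+\eta_k| .
\]
The $\eta_b$ are independent with mean zero. Doob's $L^2$ inequality gives $\mathbb EM\le2(\theta\sigma\sum_b w_b^2)^{1/2}\le\sqrt{\wm}$.

For every $\beta'$, the sequences $G(a_b;\alpha,\beta')$ and $G(a_b-s;\alpha,\beta')$ are nonincreasing in $b$ and lie in $[0,1]$. By summation by parts, the inner product of either with $\bs\eta$ has absolute value at most $M$. So \eqref{eq:K} shows that the leads $\tilde z_b=a_b-s\mathbf 1_{b\in S}$ satisfy $L(\tilde{\bs z};\alpha,\beta')\le\Pi+2M$ for all $\beta'$ at once.

The removed battlefields have total value at most $M+\wm$, and placing the unspent budget cannot increase $L$. By \eqref{eq:saddle}, the actual leads satisfy $V(\bs z)\le\Pi+3M+\wm$. Taking expectations gives $\pi_A^{\rm sim}\le\Pi+4\sqrt{\wm}$.\qed

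\subsection{Proof of Theorem \ref{thm:het} and Corollary \ref{cor:inv}}\label{app:het}

Parts 1 and 2 also hold for $P=0$, which we need for the corollary.

\smallskip\noindent-- \textbf{Part 1:} Fix $\gamma,\beta>0$. Put $\alpha=\beta(R_A+\gamma P)/R_B$ and $c_b=\gamma/e_b$, so that $\rho_b=\alpha/(q_b\beta)$. For $\bs p\in\Delta_n(P)$ we have $\sum_b w_bc_bz_b=\gamma P$, and hence
\[
L(\bs z;\alpha,\beta)=\sum_b w_bg_b(z_b),\qquad g_b(z):=G(z;\alpha,q_b\beta)-c_bz/\alpha .
\]
On $[0,\infty)$,
\begin{equation}\label{eq:foc}
\alpha g_b'(z)=\frac h{q_b\beta}-c_b=\min\Big\{\rho_b,\Big(1-\frac z{q_b\beta}\Big)_+\Big\}-c_b .
\end{equation}
Let $\bar z_b=q_b\beta(1-c_b)_+$. The set of maximizers of $g_b$ on $[0,\infty)$ is $\{\bar z_b\}$ if $c_b<\rho_b$, is $[0,\bar z_b]$ if $c_b=\rho_b$, and is $\{0\}$ if $c_b>\rho_b$. These three cases are the three cases of \eqref{eq:threshold}.

At every maximizer, $h=q_b\beta m_b$ and $c_bz=m_bz$. By \eqref{eq:Gpos}, it follows that there
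\begin{equation}\label{eq:atmax}
g_b=1-\frac{m_b(2-m_b)}{2\rho_b},\qquad X=\frac{q_b\beta m_b^2}2,\qquad\frac Y{q_b}=\frac\beta\alpha(X+c_bz).
\end{equation}
Taking $\beta=\hat\beta$ from Lemma~\ref{lem:saddle}, we obtain, for all $\bs p$ and $\gamma$,
\begin{equation}\label{eq:weak}
V(\bs z)\le L(\bs z;\alpha,\hat\beta)\le F(\gamma).
\end{equation}

\noindent-- \textbf{Part 2:} Suppose $\bs p\in\Delta_n(P)$ satisfies \eqref{eq:threshold} at some $\gamma$. Take $\beta=2R_A/\sum_b w_bq_bm_b^2$ and $\alpha$ as in Part 1. Then each $z_b$ maximizes $g_b$. By \eqref{eq:atmax}, $E_A=R_A$ and $E_B=(\beta/\alpha)(R_A+\gamma P)=R_B$. Lemma~\ref{lem:saddle} gives $V(\bs z)=F(\gamma)$. By \eqref{eq:weak}, $\bs p$ is optimal and $\gamma$ minimizes $F$.

\smallskip\noindent-- \textbf{Part 3:} We show that such a pair exists when $P>0$. Let $P^-(\gamma)$ and $P^+(\gamma)$ be the sums of $\bar p_b$ over $\{b:q_b/e_b<\tau\}$ and $\{b:q_b/e_b\le\tau\}$. The first is lower semicontinuous in $\gamma$, and the second is upper semicontinuous. So $\{P^->P\}$ and $\{P^+<P\}$ are disjoint open subsets of $(0,\infty)$. Both are nonempty, since $P^-\to\infty$ as $\gamma\downarrow0$, and $P^+=0$ for $\gamma\ge\max_b e_b$. By connectedness, some $\gamma$ has $P^-\le P\le P^+$. Then some $\bs p\in\Delta_n(P)$ satisfies \eqref{eq:threshold}, and so $\pi_A^*=\min F$.

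\smallskip\noindent-- \textbf{Part 4:} Let $\bs p$ be any optimal profile, and fix a solution $(\hat\alpha,\hat\beta)$ for it. For any minimizer $\gamma$ of $F$, both inequalities in \eqref{eq:weak} are equalities. The second shows that each $z_b$ maximizes $g_b$. The first shows that $\alpha$ minimizes $L(\bs z;\cdot,\hat\beta)$, so $E_A=R_A$ at $(\alpha,\hat\beta)$. By \eqref{eq:atmax}, $\hat\beta=2R_A/\sum_b w_bq_bm_b^2$. This proves \eqref{eq:threshold}.

For uniqueness, choose $b$ with $z_b>0$. By \eqref{eq:foc}, every minimizer $\gamma$ satisfies
\[
\frac1{e_b}=\min\Big\{\frac{R_A+\gamma P}{\gamma q_bR_B},\ \frac1\gamma\Big(1-\frac{z_b}{q_b\hat\beta}\Big)_+\Big\}.
\]
Both terms on the right are then positive and strictly decreasing in $\gamma$. So there is only one minimizer.\qed

\begin{proof}[Proof of Corollary \ref{cor:inv}]
For fixed $\gamma$, each summand of $F$ is nondecreasing in $\rho_b$. So \eqref{eq:weak} with $\gamma=c$ bounds the payoff of every affordable pair by the stated value. At $(P^*,R_A^*)$ and $\gamma=c$, the terms of the sum defining $P^*$ form a profile satisfying \eqref{eq:threshold}. By Part 2, the bound is attained.

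For the second statement, every $\gamma>0$ satisfies
\[
1-\frac{m_b(2-m_b)}{2\rho_b}\ge1-\frac{m_b}{\rho_b}\ge\Big(1-\frac{q_bR_B}{e_bP}\Big)_+ .
\]
With $\gamma=\sqrt{R_A}$, the left side tends to the right side as $R_A\downarrow0$. This gives the limit.

With real-time budget $P/2$ and no pre-allocation, Part 2 applies with $\gamma=\max_b e_b$ and $\rho_b=P/(2q_bR_B)$. The coefficient of $w_b$ in $F$ is then at least $(1-1/(2\rho_b))_+=(1-q_bR_B/P)_+$. This is at least $(1-q_bR_B/(e_bP))_+$ when $e_b\le1$.
\end{proof}

\end{document}
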